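# Optimal rates of Gaussian approximation for Linear Stochastic Approximation with Markovian Noise and Signed Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the Polyak–Ruppert average of Linear Stochastic Approximation (LSA) driven by a uniformly ergodic Markov chain. The best available rate of convergence to its Gaussian limit is $n^{-1/4}$, and this is sharp for polynomially decaying step sizes. We prove that the same recursion, with the same average, attains the rate $n^{-1/2}$ in convex distance, up to logarithmic factors, when a vanishing fraction of the step sizes is negative. The schedule is deterministic and depends only on $n$. A second schedule, which does not use $n$, attains $n^{-1/3}$ up to logarithmic factors. Both exponents are optimal among deterministic schedules with values in $[-1,1]$, and in both settings negative steps are necessary.

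## 1 Introduction

Stochastic approximation is often run along one trajectory of a Markov chain, with temporal difference (TD) learning as the standard example. Confidence sets for its output are usually calibrated by a central limit theorem, so their accuracy depends on the rate in that theorem.

We study the linear case. The goal is to solve $\bar A\theta^\star=\bar b$, where $\bar A=\pi(A)$, $\bar b=\pi(b)$, and $\pi$ is the invariant law of an observed Markov chain $(Z_k)$. For a fixed $\theta_0\in\mathbb R^d$, the LSA iterates and their Polyak–Ruppert average [2] are

$$\theta_k=\theta_{k-1}-\alpha_k\{A(Z_k)\theta_{k-1}-b(Z_k)\},\qquad \bar\theta_n=\frac1n\sum_{k=0}^{n-1}\theta_k. \tag{1}$$

Under standard conditions, $\sqrt n(\bar\theta_n-\theta^\star)$ converges to $\mathcal N(0,\Sigma_\infty)$. We measure the error by

$$\Delta_n=\mathsf d_C\big(\sqrt n(\bar\theta_n-\theta^\star),\,\mathcal N(0,\Sigma_\infty)\big),$$

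where $\mathsf d_C$ is the largest difference of probabilities over convex Borel sets.

Samsonov, Sheshukova, Moulines and Naumov [1, Theorem 1 and Corollary 1] obtained the rate $n^{-1/4}(\log n)^{5/2}$ for one-dimensional projections, with $\alpha_k=c_0(k+k_0)^{-3/4}$. For steps of order $k^{-\gamma}$, the Markov dependence creates a bias of order $n^{1/2-\gamma}$, and the covariance is off by order $n^{\gamma-1}$. A finer analysis of these steps therefore cannot improve the exponent $1/4$. We keep the estimator (1), the centring $\theta^\star$ and the covariance $\Sigma_\infty$, and change only the numbers $\alpha_k$. Our contributions are the following.

- We prove a Berry–Esseen bound for step sizes that need not be monotone or positive (Theorem 1).
- We construct schedules whose negative steps cancel the Markovian bias without estimating it. Up to logarithms, they give the rate $n^{-1/2}$ when $n$ is known, as in [1], and $n^{-1/3}$ when it is not (Theorem 2).
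- We prove matching lower bounds over all schedules in $[-1,1]$, on one fixed two-dimensional problem (Theorem 3).

The resulting optimal rates are shown below. The first row holds up to logarithms. The lower bounds in the last column hold for some horizon in every interval $[n/2,n]$, for large $n$.

| Step sizes | Schedule may depend on $n$ | One schedule for all $n$ |
|---|---|---|
| $\alpha_k\in[-1,1]$ | $n^{-1/2}$ | $n^{-1/3}$ |
| $\alpha_k\in[0,1]$ | $n^{-1/3}$ | $n^{-1/4}$ |

Section 2 reviews earlier work. Section 3 gives the general bound, Section 4 the schedules, and Section 5 the lower bounds. Section 6 treats TD learning. The appendices contain the remaining proofs.

**Notations.** We use $\|\cdot\|$ for the Euclidean and operator norms, and set $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. The Kolmogorov distance is $\mathsf d_K$. The letter $\mathsf N$ denotes a standard Gaussian vector independent of everything else. In matrix products, later factors stand on the left, and empty products equal $I$. Sums over $k$ without limits run over $1\le k<n$. Constants $C$ may depend on the *problem*, meaning $d$, $\|\theta_0-\theta^\star\|$ and the quantities in A1–A2 below. We write $x\lesssim y$ for $x\le CL^cy$, with $L$ from A3, and $x\lesssim_{\log n}y$ for $x\le C(\log n)^cy$. In both cases $c$ is a numerical constant.

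## 2 Related works

For Markovian noise, Srikant [3] proved a Wasserstein bound of order $n^{-1/6}$ up to logarithms. Wu, Wei and Rinaldo [4] obtained $n^{-1/4}\log n$ in convex distance for TD learning. Zhang and Xie [5] proved the rate $n^{-1/4}$ in Wasserstein-$p$ distance for nonlinear recursions, with matching lower bounds for polynomial steps. The same exponent is sharp, again for polynomial steps, for Q-learning [6] and for nonlinear SGD [7]. For scalar Markovian LSA, Cai, Qin and Zhang [8] showed that the error $n^{1/2-\gamma}$ does occur. They reached $n^{-\gamma/2}$ after subtracting a model-dependent bias and normalizing by the finite-sample variance.

With independent noise, LSA has no such bias. There the rate $n^{-1/3}$ was obtained in [9], and Butyrin, Moulines, Naumov and Samsonov [10] reached $n^{-1/2}$. Their proof also uses first and second resampling differences, and their $n^{-1/2}$ lower bound also uses skewed noise. Our Proposition 1 is a Markovian counterpart of their difference estimates.

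The Markovian bias and its reduction by Richardson–Romberg extrapolation of several runs are studied in [11]. Another remedy is to discard observations [12], which changes the limiting covariance. Our periodic pattern can be viewed as an overcompensated form of data dropping. Shugart and Altschuler [13] used negative steps for a different purpose, namely to make gradient descent–ascent converge.

Our normal approximation argument combines the smoothing recursion of Götze [14] with the resampling method of Chatterjee [15]; see also [16]. Replacing a random Stein kernel by its mean is in the spirit of [17]. The blocking argument for matrix products follows [18], and the Poisson decomposition is a time-dependent version of the one in [1].

## 3 Gaussian approximation for LSA with signed step sizes

Set $e_k=\theta_k-\theta^\star$, $\tilde A=A-\bar A$, $\varepsilon(z)=A(z)\theta^\star-b(z)$ and $h(z,e)=A(z)e+\varepsilon(z)$. Then

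$$e_k=e_{k-1}-\alpha_kh(Z_k,e_{k-1}).$$

The limiting covariance is $\Sigma_\infty=\bar A^{-1}\Sigma_\varepsilon\bar A^{-\top}$, where $\Sigma_\varepsilon=\sum_{j\in\mathbb Z}\mathbb E_\pi[\varepsilon(Z_0)\varepsilon(Z_j)^\top]$ is computed for the stationary chain. The first two assumptions follow from those of [1].

**A1.** $(Z_k)_{k\ge0}$ is a Markov chain on a Polish space with kernel $\mathrm P$, invariant law $\pi$ and arbitrary initial law. For some $\tau\in\mathbb N$,
$$\sup_{z,z'}\mathsf d_{\rm tv}(\mathrm P^\tau(z,\cdot),\mathrm P^\tau(z',\cdot))\le1/4.$$

**A2.** The functions $A$ and $\varepsilon$ are bounded, $-\bar A$ is Hurwitz, and $\Sigma_\varepsilon\succ0$.

With $\rho=4^{-1/\tau}$, A1 gives $\|\mathrm P^jf-\pi(f)\|_\infty\le8\rho^j\|f\|_\infty$. In particular,

$$\mathbf m_j=\mathbb E_\pi[\tilde A(Z_j)\varepsilon(Z_0)]\quad\text{satisfies}\quad\|\mathbf m_j\|\le C\rho^j .$$

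Our step sizes are products of a slowly varying positive envelope and a multiplier that averages to one. The constant $\delta_0\in(0,1/2]$ below depends only on the problem and is fixed in Appendix A.

**A3.** For $1\le k<n$ we have $\alpha_k=\omega_k\eta_k$ with $\eta_k=1/w_k$. With $w_0=w_1$ and $s_k=\sum_{j=1}^k(\omega_j-1)$,

$$w_k\ge1/\delta_0,\qquad |w_k-w_{k-1}|\le\delta_0,\qquad |s_k|\le w_k^{1/4}.$$

Put $L=1+\max_{k<n}|s_k|$, so that $|\omega_k|\le2L$. With the conventions $\eta_0=\eta_1$ and $\omega_k=0$ for $k\ge n$, define

$$T=\sum_k\eta_k,\qquad T_j=\sum_k\eta_k\omega_k\omega_{k+j},$$

$$\mathsf M_n=w_1+\sum_k\eta_k\big(\eta_k+|w_k-w_{k-1}|\big)+\Big\|\sum_{j\ge1}T_j\mathbf m_j\Big\|,$$

$$\mathsf C_n=w_{n-1}+T^2+\sum_k\big\{(w_k-w_{k-1})^2+(\omega_k-1)^2\big\}.$$

**Theorem 1.** *Assume A1, A2 and A3. Then for every $n\ge3$,*

$$\Delta_n\lesssim\frac{\log n+\mathsf M_n}{\sqrt n}+\frac{\mathsf C_n}{n}. \tag{2}$$

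*Proof.* Define

$$G_{l:k}=\prod_{j=l}^k(I-\alpha_j\bar A),\qquad V_k=\sum_{m=k}^{n-1}G_{k+1:m},\qquad Q_k=\alpha_kV_k.$$

Unrolling the recursion gives

$$e_k=G_{1:k}e_0-\sum_{l=1}^k\alpha_lG_{l+1:k}\{\varepsilon(Z_l)+\tilde A(Z_l)e_{l-1}\}. \tag{3}$$

Hence $S=n(\bar\theta_n-\theta^\star)$ satisfies

$$S=V_0e_0-W-R,\qquad W=\sum_kQ_k\varepsilon(Z_k),\qquad R=\sum_kQ_k\tilde A(Z_k)e_{k-1}. \tag{4}$$

Proposition 2 in Appendix C shows that

$$\|\mathbb ES\|\lesssim\mathsf M_n,\qquad\|\operatorname{Cov}S-n\Sigma_\infty\|\lesssim w_1+\mathsf C_n. \tag{5}$$

If the second norm exceeds $n\lambda_{\min}(\Sigma_\infty)/2$, then (2) follows from $\Delta_n\le1$. Otherwise let $F=(\operatorname{Cov}S)^{-1/2}(S-\mathbb ES)$. By Proposition 1 in Appendix C, $F$ satisfies the hypotheses of Proposition 3 in Appendix E with $\Lambda\lesssim1$. Thus $\mathsf d_C(F,\mathsf N)\lesssim n^{-1/2}\log n$.

The distance $\mathsf d_C$ is affine invariant. Moreover, for $\Sigma\succeq\Sigma_\infty/2$, Pinsker's inequality gives
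$$\mathsf d_{\rm tv}(\mathcal N(\mu,\Sigma),\mathcal N(0,\Sigma_\infty))\le C(\|\mu\|+\|\Sigma-\Sigma_\infty\|).$$
Together with (5), this proves (2). ∎

Positive steps correspond to $\omega_k=1$ for all $k<n$, and then $L=1$.

**Corollary 1.** *Assume A1 and A2, and fix $c_0>0$ and $\gamma\in(1/2,1)$. There are $k_*$ and $C$, depending on the problem, $c_0$ and $\gamma$, such that for $k_*\le k_0\le\log^2n$:*

- *the steps $\alpha_k=c_0(k_0+k)^{-\gamma}$ give $\Delta_n\le C(n^{1/2-\gamma}+n^{\gamma-1})$;*
- *the steps $\alpha_k=c_0(k_0+\min\{k,n-k\})^{-\gamma}$ give $\Delta_n\le C(n^{1/2-\gamma}+n^{2\gamma-2})$.*

*Proof.* A3 holds if $k_*$ is large. In both cases $T+\mathsf M_n\le Cn^{1-\gamma}$ and $\sum_k(w_k-w_{k-1})^2\le Cn^{2\gamma-1}$. In the first case $w_{n-1}\le Cn^\gamma$, and in the second $w_{n-1}=w_1$. ∎

**Discussion.** Taking $\gamma=3/4$ and $\gamma=5/6$, respectively, gives the upper bounds in the second row of the table. The first bound extends [1, Corollary 1] to convex sets and removes its logarithms. Remark 1 in Appendix C gives the version with the finite-sample covariance. For positive steps, each $T_j$ with fixed $j$ is close to $T$, and this is the source of the bias. With signed multipliers, all the relevant $T_j$ can be made small at once.

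## 4 Bias cancellation with negative step sizes

We build schedules from *cycles*, each of which has two consecutive parts.

1. An *arc*, on which $\omega_k=1$. Its mass $t$ is the sum of $\eta_k$ over the arc.
2. A *correction phase* of length $m$, on which $w_k$ equals a constant $w$ and $\omega_k$ repeats the following pattern of period $\ell\ge2$:
$$(\underbrace{-1,\dots,-1}_{\ell-1},\ 2\ell-1). \tag{6}$$

The pattern has mean $1$, and the partial sums of $\omega_k-1$ along it are at most $2\ell$ in absolute value. For each lag $1\le j<\ell$, the mean of $\omega_k\omega_{k+j}$ over a period is

$$\frac{(\ell-2)-2(2\ell-1)}{\ell}=-3. \tag{7}$$

The correction phase therefore has the usual drift towards $\theta^\star$, but it produces a bias of the opposite sign. The two parts of a cycle balance when $3m/w=t$.

**Schedule I (known horizon).** Let $\ell=\lceil\log^2n\rceil$, $m=\lfloor(2^{11/4}n^{1/2}-4n^{1/3})/3\rfloor$, and

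$$w_k=u_k^{3/4},\qquad u_k=\min\{\ell+k,\ n^{1/3}+(n-m-k)_+\}.$$

There is one cycle. Its arc is $1\le k<n-m$. Its correction phase is $n-m\le k<n$, where $w_k=n^{1/4}$.

**Schedule II (unknown horizon).** Concatenate cycles indexed by $r=r_0,r_0+1,\dots$. On the arc of cycle $r$, let $w_k=u_k^{4/5}$, where $u_k$ moves by unit steps from $r^2$ up to $r^5$ and then down to $(r+1)^2$. If this arc has mass $t_r$, the correction phase has parameters

$$w=(r+1)^{8/5},\qquad \ell_r=\lceil\log^2r\rceil,\qquad m_r=\ell_r\big\lfloor t_rw/(3\ell_r)\big\rfloor .$$

We can now state the main result.

**Theorem 2.** *Assume A1 and A2.*

*(i) For all sufficiently large $n$, Schedule I takes values in $[-1,1]$ and gives*
$$\Delta_n\lesssim_{\log n}n^{-1/2}.$$

*(ii) Fix $r_0$ large enough, depending only on the problem. Then Schedule II takes values in $[-1,1]$ and gives, for all $n\ge3$ and with a constant depending also on $r_0$,*
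$$\Delta_n\lesssim_{\log n}n^{-1/3}.$$

*Proof.* In both schedules $s_k=0$ on arcs, and $|s_k|\le2\ell$ in a phase of period $\ell$. Thus A3 holds, and $|\alpha_k|\le1$, once $n$ (respectively $r_0$) is large. Moreover, $L$ and all periods used before time $n$ are $\lesssim_{\log n}1$.

Consider a cycle contained in $[1,n-1]$. For $1\le j<\ell$, (7) shows that its contribution to $T_j$ is $t-3m/w$, apart from boundary terms. There are at most $C\ell$ of these, each $\lesssim_{\log n}1$. For every $j$, the contribution is at most $4L^2(t+m/w)$ in absolute value. Since $\|\mathbf m_j\|\le C\rho^j$, the cycle contributes

$$\lesssim_{\log n}1+|t-3m/w|+\rho^\ell(t+m/w) \tag{8}$$

to $\|\sum_jT_j\mathbf m_j\|$. A cycle cut by the horizon contributes $\lesssim_{\log n}t+m/w$.

(i) On the arc, $u_k$ rises with unit slope from $\ell+1$ to $n/2+O(\sqrt n)$, and then falls with unit slope to $n^{1/3}+1$. Comparing sums with integrals,

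$$t=8(n/2)^{1/4}-4n^{1/12}+O(\ell)=3mn^{-1/4}+O(\ell).$$

So (8) is $\lesssim_{\log n}1$. We also have

$$w_1\le\ell+1,\qquad\sum_k\eta_k^2\le C,\qquad\sum_k\eta_k|w_k-w_{k-1}|\le C\log n.$$

Hence $\mathsf M_n\lesssim_{\log n}1$. Next,

$$w_{n-1}=n^{1/4},\qquad T^2+\sum_k(w_k-w_{k-1})^2\le C\sqrt n,\qquad\sum_k(\omega_k-1)^2\le4\ell^2m.$$

Hence $\mathsf C_n\lesssim_{\log n}\sqrt n$, and Theorem 1 gives (i).

(ii) Cycle $r$ has length at least $r^5$, so the last cycle started before time $n$ has index $\bar r\le Cn^{1/6}$. We have $t_r\le Cr$, $m_r\le Cr^{13/5}$ and $|t_r-3m_r/w|\le C$. Thus (8) is $\lesssim_{\log n}1$ for each complete cycle, and the last cycle contributes $\lesssim_{\log n}\bar r$. Summing within cycle $r$,

$$\sum\eta_k(\eta_k+|w_k-w_{k-1}|)\le C\log r,\qquad\sum\big\{(w_k-w_{k-1})^2+(\omega_k-1)^2\big\}\lesssim_{\log n}r^3.$$

Finally, $T\le C\bar r^2$ and $w_{n-1}\le\bar r^4$. Therefore $\mathsf M_n\lesssim_{\log n}n^{1/6}$ and $\mathsf C_n\lesssim_{\log n}n^{2/3}$, and Theorem 1 gives (ii). ∎

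**Discussion.** Part (i) doubles the exponent of [1, 4] and matches the exponent known for independent noise [10]. It uses one run of (1), with no extra memory and no knowledge of $\tau$ or $\bar A$. Observations in a correction phase receive uneven weights, which inflates the variance. We therefore place the phase where the envelope is large, so that in Schedule I it takes only $O(\sqrt n)$ iterations. The constants, the powers of $\log n$ and the threshold for $n$ are not optimized and are large.

## 5 Lower bounds for arbitrary step sizes

Let $(\xi_k)_{k\ge-1}$ and $(\zeta_k)_{k\ge0}$ be independent variables, each equal to $2$ with probability $1/5$ and to $-1/2$ otherwise. Their first three moments are $0$, $1$ and $3/2$. Set

$$Z_k=(\xi_{k-1},\xi_k,\zeta_k),\quad A(Z_k)=\begin{pmatrix}1&0\\-\xi_{k-1}&1\end{pmatrix},\quad b(Z_k)=\begin{pmatrix}\xi_k\\ \zeta_k\end{pmatrix},\quad\theta_0=\begin{pmatrix}1\\0\end{pmatrix}. \tag{9}$$

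Then A1 and A2 hold with $\tau=2$, $\bar A=\Sigma_\infty=I$ and $\theta^\star=0$. Let $\Delta_n^K$ be the larger of the Kolmogorov distances between a coordinate of $\sqrt n\,\bar\theta_n$ and $\mathcal N(0,1)$. Clearly $\Delta_n^K\le\Delta_n$. For a given step sequence, put $\Delta_n^{*}=\max_{n/2\le n'\le n}\Delta_{n'}^K$.

**Theorem 3.** *There are numerical constants $c>0$ and $n_0$ such that, for problem (9), all $n\ge n_0$ and all $\alpha_1,\dots,\alpha_{n-1}\in[-1,1]$:*

*(a) $\Delta_n^K\ge cn^{-1/2}$;*

*(b) $\Delta_n^*\ge cn^{-1/3}$;*

*(c) if the steps are non-negative, then $\Delta_n^K\ge cn^{-1/3}$ and $\Delta_n^*\ge cn^{-1/4}$;*

*(d) if they are non-negative and non-increasing, then $\Delta_n^K\ge cn^{-1/4}$.*

The proof is in Appendix D.

**Discussion.** Parts (a) and (b) show that both exponents in Theorem 2 are optimal. Part (c) shows that in each setting the optimal exponent requires negative steps. The lower bounds in [5–8] concern polynomial schedules. Here the schedule is arbitrary and may even be tuned to problem (9).

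## 6 Application to TD learning

Consider policy evaluation on Polish state and action spaces, with bounded reward $r$, bounded features $\varphi$ and discount factor $\lambda\in[0,1)$. TD(0) is the recursion (1) with $Z_k=(\mathsf s_k,\mathsf a_k,\mathsf s_{k+1})$ and

$$A(Z_k)=\varphi(\mathsf s_k)\{\varphi(\mathsf s_k)-\lambda\varphi(\mathsf s_{k+1})\}^\top,\qquad b(Z_k)=\varphi(\mathsf s_k)r(\mathsf s_k,\mathsf a_k).$$

If the state chain satisfies A1, then so does $(Z_k)$, with $\tau$ increased by one. If the stationary design matrix $\Sigma_\varphi=\mathbb E[\varphi\varphi^\top]$ is positive definite, then $-\bar A$ is Hurwitz, because $\bar A+\bar A^\top\succeq2(1-\lambda)\Sigma_\varphi$ [19]. Hence, whenever $\Sigma_\varepsilon\succ0$, averaged TD(0) with Schedule I satisfies $\Delta_n\lesssim_{\log n}n^{-1/2}$ along a single trajectory.

## 7 Conclusion

We determined the optimal Berry–Esseen exponents of averaged Markovian LSA over deterministic step sizes. They are $1/2$ for a known horizon and $1/3$ for an unknown one, and both require negative steps. The exact logarithmic factors and the dependence on $d$ and $\tau$ remain open. We have not analysed the subsample bootstrap of [1] under the new schedules.

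## Appendix A. Stability of matrix products

In Appendices A–C we assume A1–A3. Set $p=2(d+3)$, $\mathcal F_k=\sigma(Z_0,\dots,Z_k)$ and $\Gamma_{l:k}=\prod_{j=l}^k(I-\alpha_jA(Z_j))$.

**Lemma 1.** *There are $a,C>0$, depending only on the problem, such that for all sufficiently small $\delta_0$ and all $0\le l\le k<n$,*

$$\|G_{l+1:k}\|+\|\Gamma_{l+1:k}\|_{16p}\le Cg_{l,k},\qquad g_{l,k}=\exp\Big(-a\sum_{j=l+1}^k\eta_j\Big).$$

*Proof.* No constant in this proof depends on $L$. Let $\eta=\eta_{l+1}$ and $b=\lceil\eta^{-1/3}\rceil$, and consider the block $l<j\le l+b$. By A3, on this block

$$\eta_j\le2\eta,\qquad|\eta_j-\eta|\le2b\eta^2,\qquad|\omega_j|\le C\eta^{-1/4}.$$

Also $\sum_j\omega_j=b+O(\eta^{-1/4})$. Consequently,

$$\max_j|\alpha_j|\le C\eta^{3/4},\qquad\sum_j|\alpha_j|\le C\eta^{5/12},\qquad\sum_j\alpha_j=b\eta+O(\eta^{3/4}).$$

Write $\Gamma_{l+1:l+b}=I+\Xi$. Expanding the product gives $\|\Xi\|\le C\eta^{5/12}$ and $\Xi=-\sum_j\alpha_jA(Z_j)+O(\eta^{5/6})$. Since $\|\mathbb E[\tilde A(Z_j)\mid\mathcal F_l]\|\le C\rho^{j-l}$,

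$$\mathbb E[\Xi\mid\mathcal F_l]=-b\eta\bar A+O(\eta^{3/4}).$$

Let $\Omega\succ0$ solve $\bar A^\top\Omega+\Omega\bar A=I$, and put $\mathcal V(x)=(x^\top\Omega x)^{8p}$. A second-order Taylor expansion gives, for some $a_1>0$,

$$\mathbb E[\mathcal V(x+\Xi x)\mid\mathcal F_l]\le(1-a_1b\eta+C\eta^{3/4})\mathcal V(x).$$

We have $\eta^{3/4}\le\delta_0^{1/12}b\eta$. For small $\delta_0$, the factor on the right is therefore at most $\exp(-\frac{a_1}4\sum_j\eta_j)$.

Iterate this bound over consecutive blocks. The product over a final incomplete block has norm at most $C$, and its $\eta_j$ sum to at most $C$. Taking basis vectors for $x$ proves the bound on $\Gamma$. The bound on $G$ is the case $A\equiv\bar A$. ∎

We now decrease $\delta_0$ so that also $\delta_0\le a/8$ and $a\delta_0\le\log(1/\rho)$. A3 gives $|\log(\eta_j/\eta_{j-1})|\le2\delta_0\eta_j$. Thus, for $l\le k$,

$$(\eta_l/\eta_k)^{\pm1}\le\min\{g_{l,k}^{-1/4},\,1+k-l\},\qquad\rho^k\le g_{0,k}. \tag{10}$$

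For $q\in\{0,1,2\}$ and $s\ge1/2$, it follows that

$$\sum_{l=0}^k\eta_l^q\,g_{l,k}^s\le C\eta_k^{q-1},\qquad\sum_{k=l}^{n-1}\eta_k^q\,g_{l,k}^s\le C\eta_l^{q-1}. \tag{11}$$

Indeed, (10) reduces both bounds to the case $q=1$, $s=1/4$. In that case they are Riemann sums for $\int_0^\infty e^{-at/4}dt$ with mesh at most one.

## Appendix B. Last iterate bounds

Let $f_1,\dots,f_{n-1}$ be bounded matrix-valued functions with $\pi(f_k)=0$. Put $\hat f_k=\sum_{j=k}^{n-1}\mathrm P^{j-k}f_j$ and $\hat f_n=0$, so that $f_k=\hat f_k-\mathrm P\hat f_{k+1}$. For any adapted sequence $(x_k)$,

$$\begin{aligned}\sum_kf_k(Z_k)x_{k-1}={}&\sum_k\{\hat f_k(Z_k)-\mathrm P\hat f_k(Z_{k-1})\}x_{k-1}\\&+\mathrm P\hat f_1(Z_0)x_0+\sum_k\mathrm P\hat f_{k+1}(Z_k)(x_k-x_{k-1}).\end{aligned} \tag{12}$$

The first sum on the right is a martingale, and $\|\hat f_k\|_\infty\le8\sum_{j\ge k}\rho^{j-k}\|f_j\|_\infty$.

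Set $\nu_k=\eta_k+g_{0,k}$. By (10) and (11),

$$\sum_k\nu_{k-1}\le C(T+w_1),\qquad\sum_k\eta_k\nu_{k-1}\le C\Big(1+\sum_k\eta_k^2\Big). \tag{13}$$

**Lemma 2.** *For $k<n$ and every bounded matrix-valued function $f$:*

*(i) $\|e_k\|_{16p}\lesssim1$, and $\|e_k-e_{k-1}\|_{16p}\lesssim\eta_k$ if $k\ge1$;*

*(ii) $\mathbb E\|e_k\|^2\lesssim\nu_k$;*

*(iii) $\|\mathbb E[f(Z_k)e_k]\|\lesssim\|f\|_\infty\nu_k$.*

*Proof.* (i) Apply Lemma 1 and (11) to $e_k=\Gamma_{1:k}e_0-\sum_{l\le k}\alpha_l\Gamma_{l+1:k}\varepsilon(Z_l)$. The increment bound then follows from the recursion.

(ii) Apply (12) to the sum in (3). Take $x_l=(e_l^\top,1)^\top$, and $f_l=\alpha_lG_{l+1:k}[\tilde A,\ \varepsilon]$ for $l\le k$, with $f_l=0$ for $l>k$. Young's convolution inequality, (10) and (11) give

$$\sum_l\|\hat f_l\|_\infty^2+\sum_l\eta_l\|\hat f_{l+1}\|_\infty\lesssim\sum_{l\le k}\eta_l^2g_{l,k}\lesssim\eta_k.$$

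By (i), each of the three terms in (12) therefore has $L^2$ norm $\lesssim\sqrt{\eta_k}$. The initial term in (3) is at most $Cg_{0,k}$.

(iii) Suppose first that $\pi(f)=0$. Then

$$\mathbb E[f(Z_k)e_k]=\mathbb E[\mathrm P^kf(Z_0)]e_0+\sum_{j=1}^k\mathbb E[\mathrm P^{k-j}f(Z_j)(e_j-e_{j-1})].$$

By (i) and (10), this has norm $\lesssim\|f\|_\infty(\rho^k+\eta_k)$.

It remains to bound $\mathbb Ee_k$. Take expectations in (3) and use the last estimate with $f=\mathrm P\tilde A$. This gives

$$\|\mathbb Ee_k\|\lesssim g_{0,k}+\sum_{l\le k}\eta_lg_{l,k}(\rho^l+\eta_l)\lesssim\nu_k,$$

where we used $\eta_lg_{l,k}\le\eta_k$ and (11). ∎

## Appendix C. Proofs of Section 3

### C.1 Resampling differences

Let $X$ be a function of independent variables $U_0,\dots,U_N$. Write $X^i$ for its value after $U_i$ is replaced by an independent copy $U_i'$, and $X^{ij}$ for its value after two such replacements. Set

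$$D_iX=X-X^i,\qquad D_iD_jX=X-X^i-X^j+X^{ij}.$$

The martingale differences of $X$ are $\mathbb E[D_iX\mid U_0,\dots,U_i]$. Hence

$$\|\operatorname{Cov}(X,X')\|\le\sum_i\|D_iX\|_2\|D_iX'\|_2. \tag{14}$$

We represent the chain in this form by a variant of splitting [20]. Take a jointly measurable density of the part of $\mathrm P^\tau(z,\cdot)$ that is absolutely continuous with respect to $\pi$. Let $\phi(z,y)$ be the minimum of this density and $1$. By A1,
$$\int\phi(z,y)\pi(dy)=1-\mathsf d_{\rm tv}(\mathrm P^\tau(z,\cdot),\pi)\ge3/4.$$

Let $U_0=Z_0$. For $1\le i\le N=\lceil(n-1)/\tau\rceil$, let $U_i$ consist of $Y_i\sim\pi$ and three uniform variables, all independent. Given $Z_{(i-1)\tau}=z$, generate the next block as follows.

1. If the first uniform is at most $\phi(z,Y_i)$, set $Z_{i\tau}=Y_i$.
2. Otherwise, use the second uniform to draw $Z_{i\tau}$ from the normalized measure $\mathrm P^\tau(z,dy)-\phi(z,y)\pi(dy)$.
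3. Use the third uniform to draw the intermediate states from their conditional law given the endpoints.

This produces the correct law. Two chains that share $U_i$ both accept $Y_i$ with probability at least $1/2$. They then agree for as long as they share the variables $U$. With $\lambda=2^{-1/(16p\tau)}$, we conclude that

$$\mathbb P(Z_k\ne Z_k^i)^{1/(16p)}\le C\chi_{i,k},\qquad\chi_{i,k}=\lambda^{k-i\tau}\mathbf 1\{k>(i-1)\tau\}. \tag{15}$$

The array $(\chi_{i,k})$ has bounded row and column sums.

**Proposition 1.** *Let $\beta_{i,k}=\|D_ie_k\|_{4p}$. All row and column sums of $(\beta_{i,k})$ are $\lesssim1$. Moreover, for every $j$,*

$$\|D_jS\|_p+\sum_{i\ne j}\|D_iD_jS\|_p\lesssim1.$$

*Proof.* Suppose that $x_0=0$ and $x_k=(I-\alpha_kA(Z_k))x_{k-1}-\alpha_ku_k$. For $q\le8p$, Hölder's inequality, Lemma 1 and (11) give

$$\|x_k\|_q\lesssim\sum_{l\le k}\eta_lg_{l,k}\|u_l\|_{2q},\qquad\sum_k\|x_k\|_q\lesssim\sum_k\|u_k\|_{2q}. \tag{16}$$

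The sequence $x_k=D_ie_k$ has this form with $u_k=h(Z_k,e^i_{k-1})-h(Z_k^i,e^i_{k-1})$. By (15) and Lemma 2(i), $\|u_k\|_{8p}\lesssim\chi_{i,k}$. Hence
$$\beta_{i,k}\lesssim\sum_{l\le k}\chi_{i,l}\,\eta_lg_{l,k}.$$
Both arrays $(\chi_{i,l})$ and $(\eta_lg_{l,k})$ have bounded row and column sums. This proves the claim on $\beta$, and also $\|D_jS\|_p\le\sum_k\beta_{j,k}\lesssim1$.

For $i<j$, the sequence $x_k=D_iD_je_k$ has the same form with

$$u_k=D_iD_j\{h(Z_k,e_{k-1})\}-A(Z_k)D_iD_je_{k-1}.$$

This vanishes for $k\le(j-1)\tau$. On the event $\{Z_k=Z_k^i,\ Z_k^j=Z_k^{ij}\}$ it equals

$$\{A(Z_k)-A(Z_k^j)\}(e^j_{k-1}-e^{ij}_{k-1}).$$

On the complement we use (15) and Lemma 2(i). The pair $(e^j,e^{ij})$ has the law of $(e,e^i)$, so $\|u_k\|_{2p}\lesssim\chi_{i,k}+\chi_{j,k}\beta_{i,k-1}$. Summing over $k>(j-1)\tau$ in (16),

$$\|D_iD_jS\|_p\lesssim\lambda^{(j-i)\tau}+\sum_k\chi_{j,k}\beta_{i,k-1}.$$

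The sum of the right-hand side over $i<j$ for fixed $j$ is $\lesssim1$. So is its sum over $j>i$ for fixed $i$. ∎

### C.2 The averaging weights

**Lemma 3.** *Let $r_k=\|\eta_kV_k-\bar A^{-1}\|$ and $\tilde Q_k=Q_k-\bar A^{-1}$. Then $\|V_k\|\le Cw_k$, $\|Q_k\|\lesssim1$, and*

$$\Big\|\sum_k\tilde Q_k\Big\|\le Cw_1,\qquad\sum_k\|\tilde Q_k\|^2\lesssim\mathsf C_n,\qquad\sum_k\eta_kr_k\lesssim\mathsf M_n.$$

*Proof.* The bounds on $V_k$ and $Q_k$ follow from Lemma 1 and (11). All matrices in this proof commute, and

$$V_{k-1}=I+V_k(I-\alpha_k\bar A),\qquad V_{n-1}=I. \tag{17}$$

Thus $\tilde Q_k\bar A=V_k-V_{k-1}$, and the first displayed bound follows by telescoping.

Put $E_k=V_k\bar A-w_kI-s_k\bar A$. Using (17), $\alpha_kw_k=\omega_k$ and $s_k-s_{k-1}=\omega_k-1$, we obtain

$$E_{k-1}=E_k(I-\alpha_k\bar A)+(w_k-w_{k-1})I-\alpha_ks_k\bar A^2.$$

Also $\|E_{n-1}\|\lesssim w_{n-1}$. Solve this recursion backwards and apply Lemma 1, (10) and (11). Since $\eta_kV_k-\bar A^{-1}=\eta_k(E_k\bar A^{-1}+s_kI)$, we get

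$$r_k\lesssim\eta_k+g_{k,n-1}^{1/2}+\sum_{m>k}\eta_kg_{k,m}|w_m-w_{m-1}|.$$

Multiplying by $\eta_k$ and using (11) proves the third displayed bound.

The array $(\eta_kg_{k,m})$ has bounded row and column sums, so it is bounded on $\ell^2$. Therefore

$$\sum_kr_k^2\lesssim\sum_k\eta_k^2+w_{n-1}+\sum_k(w_k-w_{k-1})^2\lesssim\mathsf C_n.$$

The second displayed bound now follows from $\|\tilde Q_k\|\lesssim r_k+|\omega_k-1|$. ∎

### C.3 Mean and covariance

**Proposition 2.** *The bounds (5) hold.*

*Proof.* Here $O(y)$ denotes a term of norm $\lesssim y$. Apply (12) with $f_k=Q_k\tilde A$ and $x_k=e_k$. Then $\|\hat f_k\|_\infty\lesssim1$, and

$$R=M+\mathrm P\hat f_1(Z_0)e_0-\sum_k\alpha_kJ_k,\qquad J_k=\mathrm P\hat f_{k+1}(Z_k)\,h(Z_k,e_{k-1}), \tag{18}$$

where $M$ is the martingale in (12).

*Mean.* We have $\|V_0e_0\|\le Cw_1$ and $\|\mathbb EW\|\lesssim1$. Since $\mathrm P\hat f_{k+1}=\sum_{j=1}^{n-1-k}Q_{k+j}\mathrm P^j\tilde A$, A1 and Lemma 2(iii) give

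$$\mathbb EJ_k=\sum_{j=1}^{n-1-k}Q_{k+j}\mathbf m_j+O(\nu_{k-1}).$$

By (10),

$$\alpha_kQ_{k+j}=\eta_k\omega_k\omega_{k+j}\bar A^{-1}+O\big((1+j)\eta_{k+j}r_{k+j}\big).$$

Sum over $k$ and $j$, using (13), Lemma 3 and $\|\mathbf m_j\|\le C\rho^j$. We obtain

$$\mathbb ES=\bar A^{-1}\sum_{j\ge1}T_j\mathbf m_j+O\Big(w_1+\sum_k\eta_k^2+\sum_k\eta_kr_k\Big)=O(\mathsf M_n).$$

*Contribution of $R$ to the covariance.* By Lemma 2(ii) and (13), $\mathbb E\|M\|^2\lesssim T+w_1$. Also $\|J_k\|_2\lesssim1$. Hence $\mathbb E\|R\|^2\lesssim w_1+T^2$.

We bound $\operatorname{Cov}(W,R)$ term by term in (18). By (12) with $x_k\equiv1$, $W$ is an $O(1)$ function of $Z_0$ plus a martingale. The increments of this martingale are $O(1)$ functions of $(Z_{k-1},Z_k)$.

- Each entry of $\operatorname{Cov}(W,M)$ has the form $\sum_k\mathbb E[\phi_k(Z_{k-1})e_{k-1}]$ with $\|\phi_k\|_\infty\lesssim1$. By Lemma 2(iii) and (13), it is $O(T+w_1)$.
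- The covariance of $W$ with $\mathrm P\hat f_1(Z_0)e_0$ is $O(1)$.
- By (15), $\|D_iW\|_2\lesssim1$ and $\|D_iJ_k\|_2\lesssim\chi_{i,k}+\beta_{i,k-1}$. So (14) and Proposition 1 give $\operatorname{Cov}(W,J_k)=O(1)$. These terms contribute $O(T)$ in total.

Thus

$$\operatorname{Cov}S=\operatorname{Cov}W+O(w_1+T^2). \tag{19}$$

*Covariance of $W$.* Let $c_{kl}=\operatorname{Cov}(\varepsilon(Z_k),\varepsilon(Z_l))$. By A1, $\|c_{kl}\|\le C\rho^{|k-l|}$, and $c_{kl}$ differs from its stationary value by at most $C\rho^{\max(k,l)}$. Hence

$$\sum_k\Big\|\sum_lc_{kl}-\Sigma_\varepsilon\Big\|\le C. \tag{20}$$

Substitute $Q_k=\bar A^{-1}+\tilde Q_k$ in $\operatorname{Cov}W=\sum_{k,l}Q_kc_{kl}Q_l^\top$. By (20) and Lemma 3,

$$\|\operatorname{Cov}W-n\Sigma_\infty\|\lesssim1+\Big\|\sum_k\tilde Q_k\Big\|+\sum_k\|\tilde Q_k\|^2\lesssim w_1+\mathsf C_n.$$

Together with (19), this completes the proof. ∎

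**Remark 1.** Theorem 1 of [1] normalizes by $\Sigma_n=n^{-1}\sum_{k=2}^{n-1}Q_k\Sigma_\varepsilon Q_k^\top$. For the decreasing steps of Corollary 1, (17) and A3 give $\|Q_{k+1}-Q_k\|\le C\eta_k$. Then (19) and (20) yield $\operatorname{Cov}S=n\Sigma_n+O(w_1+T^2)$. The proof of Theorem 1 therefore bounds the convex distance to $\mathcal N(0,\Sigma_n)$ by $Cn^{1/2-\gamma}$, without the term $n^{-1/4}$ of [1].

## Appendix D. Proofs of Section 5

All constants in this appendix are numerical. For problem (9), write $\theta_k=(x_k,y_k)^\top$, so that

$$x_k=(1-\alpha_k)x_{k-1}+\alpha_k\xi_k,\qquad y_k=(1-\alpha_k)y_{k-1}+\alpha_k(\zeta_k+\xi_{k-1}x_{k-1}).$$

Here $V_k=v_kI$ and $Q_k=q_kI$, and (17) becomes

$$q_k=\alpha_kv_k,\qquad v_{k-1}-v_k=1-q_k,\qquad v_{n-1}=1. \tag{21}$$

The coordinates of $\sqrt n\,\bar\theta_n$ are $X$ and $X'+R'$, where

$$X=\frac{v_0+\sum_kq_k\xi_k}{\sqrt n},\qquad X'=\frac{\sum_kq_k\zeta_k}{\sqrt n},\qquad R'=\frac{\sum_kq_k\xi_{k-1}x_{k-1}}{\sqrt n}.$$

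Put $\alpha_0=0$ and $B_k=\sum_{j<k}\mathbb Ey_j$. Since $\mathbb E[\xi_kx_k]=\alpha_k$, we have

$$B_n=\sqrt n\,\mathbb ER'=\sum_kq_k\alpha_{k-1}.$$

**Lemma 4.** *If $n$ is large enough, $\delta$ is small enough and $\Delta_n^K\le\delta$, then*

$$n^{-1/2}\le C\delta,\qquad\sum_k(q_k-1)^2\le Cn\delta,\qquad\max_k|v_k|\le Cn\sqrt\delta,\qquad|B_n|\le C\sqrt n\,\delta.$$

*Proof.* The first three cumulants of $X$ are

$$\mu=\frac{v_0}{\sqrt n},\qquad\sigma^2=\frac1n\sum_kq_k^2,\qquad\kappa_3=\frac{3}{2n^{3/2}}\sum_kq_k^3.$$

Set $\epsilon=|\mu|+|\sigma^2-1|$ and $\mathcal E=n^{-1}\sum_k(q_k-1)^2$. By (21), $\sum_kq_k=n-v_0$. Therefore

$$\mathcal E=\sigma^2-1+(2v_0-1)/n\le2\epsilon.$$

*Step 1: $\epsilon\to0$ as $\delta\to0$, uniformly in $n$ and in the steps.* We have $\sigma>0$ when $\delta<1/2$. The variables $(X-\mu)/\sigma$ have uniformly bounded fourth moments, so all their weak limit points have mean $0$ and variance $1$. If $X$ converges in law to $\mathsf N$ along some sequence, the convergence of types theorem forces $\mu\to0$ and $\sigma\to1$.

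*Step 2: a quantitative bound.* Let $f\in C_c^\infty(\mathbb R)$. Replace the $\xi_k$ by Gaussians one at a time, expanding $f$ to fourth order. In the resulting expectations of $f'''$, perform the replacement once more, to third order. Since $(n^{-3/2}\sum_k|q_k|^3)^2\le\sigma^2n^{-2}\sum_kq_k^4$, we get

$$\mathbb Ef(X)=\mathbb Ef(\mu+\sigma\mathsf N)+\frac{\kappa_3}6\mathbb Ef'''(\mu+\sigma\mathsf N)+O\Big(n^{-2}\sum_kq_k^4\Big).$$

The remainder is $O(1/n+\mathcal E^2)$. Expanding in $(\mu,\sigma^2)$ gives

$$\mathbb Ef(X)-\mathbb Ef(\mathsf N)=\mu\,\mathbb Ef'(\mathsf N)+\frac{\sigma^2-1}2\mathbb Ef''(\mathsf N)+\frac{\kappa_3}6\mathbb Ef'''(\mathsf N)+O\big(\epsilon(\epsilon+|\kappa_3|)+1/n\big).$$

The left side is at most $\delta\int|f'|$ in absolute value. The functionals $f\mapsto\mathbb Ef^{(j)}(\mathsf N)$, $j=1,2,3$, integrate $f$ against distinct Hermite polynomials, so they are linearly independent. Choose three test functions dual to them, and use Step 1 to absorb the quadratic terms. This yields

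$$\epsilon+|\kappa_3|\le C(\delta+1/n).$$

Every real $q$ satisfies $q^3\ge1/8-28|q-1|^3$. Hence

$$\frac23\kappa_3\ge\frac{n-1}{8n^{3/2}}-28\mathcal E^{3/2}.$$

For large $n$, the last two displays imply $n^{-1/2}\le C\delta$, and then $|\mu|+\mathcal E\le C\delta$. By (21) and the Cauchy–Schwarz inequality, $|v_k|\le1+n\sqrt{\mathcal E}\le Cn\sqrt\delta$.

*Step 3: the bias.* The variable $X'$ has the law of $X-\mu$ and is independent of $R'$. Hence $\mathsf d_K(\mathsf N+R',\mathsf N)\le C\delta$. Testing with $e^{-x^2/2}$ gives

$$\mathbb E\big[1-e^{-R'^2/4}\big]\le C\delta.$$

A polynomial $P$ of degree at most two in independent variables with a fixed finitely supported law satisfies $\|P\|_4\le C\|P\|_2$, with $C$ depending only on that law [21, Chapter 10]. This applies to $R'$. By the Paley–Zygmund inequality, $\mathbb P(R'^2\ge\mathbb ER'^2/2)\ge c$. For small $\delta$, it follows that $\mathbb ER'^2\le C\delta$. Finally,

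$$\mathbb P(\mathsf N+R'\le0)=\frac12-\frac{\mathbb ER'}{\sqrt{2\pi}}+O(\mathbb ER'^2),$$

so $|\mathbb ER'|\le C\delta$. ∎

### Proof of Theorem 3

In each part, let $\delta$ be the quantity to be bounded from below. We may assume that $\delta$ is smaller than any fixed numerical constant. When $\delta=\Delta_n^*$, Lemma 4 applies at every horizon in $[n/2,n]$. Part (a) is contained in Lemma 4.

**Part (b).** We have $|B_j|\le D:=C\sqrt n\,\delta$ for all $n/2\le j\le n$. Let $v_k$ and $q_k$ refer to the horizon $n$. The recursion $\mathbb Ey_j=(1-\alpha_j)\mathbb Ey_{j-1}+\alpha_j\alpha_{j-1}$ and (21) give, by induction on $j$,

$$\Psi_j:=\sum_{i=1}^jq_i\alpha_{i-1}=B_j+v_j(B_{j+1}-B_j). \tag{22}$$

We will find a window on which $\Psi_j$ changes by order $\delta^{-1/2}$, while (22) keeps its local averages of order $D$.

For non-negative numbers $z_j$, the one-sided maximal inequality states that at most $\lambda^{-1}\sum_jz_j$ indices start an interval on which the average of $z_j$ exceeds $\lambda$. Apply it to $z_j=(q_j-1)^2$, with $\lambda$ a large multiple of $\delta$. We obtain $k\in[n/2,3n/4]$ such that

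$$\sum_{j=k}^{k+l}(q_j-1)^2\le C\delta(l+1)\qquad\text{for all }0\le l<n-k. \tag{23}$$

Put $v=|v_k|$. Since $|\alpha_k|\le1$, we have $v\ge|q_k|\ge1/2$. Let $l_*=\lfloor c_1v/\sqrt\delta\rfloor$, with $c_1$ small. By Lemma 4, $l_*\le n/5$. By (21) and (23), $|v_j-v_k|\le v/2$ for $k\le j\le k+l_*$. These $v_j$ therefore share a sign $\varsigma$.

Now $q_j\alpha_{j-1}=q_jq_{j-1}/v_{j-1}$, and (23) gives $\sum_{j=k+1}^{k+l}|q_jq_{j-1}-1|\le C\sqrt\delta\,l$. For small $\delta$, it follows that

$$\frac{l}{2v}\le\varsigma(\Psi_{k+l}-\Psi_k)\le\frac{3l}v,\qquad0\le l\le l_*. \tag{24}$$

Let $\mathcal J$ consist of $\lceil v\rceil\le2v$ consecutive indices in $[k,k+l_*]$. Then $\sum_{j\in\mathcal J}1/|v_j|\ge2/3$. Divide (22) by $|v_j|$ and sum over $\mathcal J$. The last term telescopes to at most $2D$ in absolute value. So the mean of $\Psi_j$ over $\mathcal J$, with weights $1/|v_j|$, is at most $4D$ in absolute value.

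By (24), these means for the first and last such sets $\mathcal J$ differ by at least $l_*/(2v)-7$. Hence

$$\frac{c_1}{2\sqrt\delta}-8\le8D.$$

For small $\delta$, this gives $\delta^{3/2}\ge cn^{-1/2}$, which proves (b).

**Parts (c) and (d).** Now $1\le v_k\le n-k$ and $q_k\ge0$, so every term of $B_n=\sum_kq_k\alpha_{k-1}$ is non-negative. Call $k$ *good* if $q_k\ge1/2$. By Lemma 4, at most $C_1n\delta$ indices are not good.

At least $n/2$ indices $k$ have both $k$ and $k+1$ good. For these, $\alpha_k=q_k/v_k\ge c/(n\sqrt\delta)$. Hence

$$c/\sqrt\delta\le B_n\le C\sqrt n\,\delta,$$

which proves the first bound in (c).

For the remaining bounds, let $l=\lceil2C_1n\delta\rceil$, so that $l\le\min\{Cn\delta,n/4\}$. At least half of the indices in $[n-l,n-1]$ are good. For these, $v_k\le l$ and hence $\alpha_k\ge1/(2l)$.

- If the steps are non-increasing, this inequality extends to every $k\le n-l$.
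- If $\delta=\Delta_n^*$, we repeat the argument at the horizons $n-l,n-2l,\dots$ that are at least $n/2$.

In either case, $\alpha_k\ge1/(2l)$ for at least $n/4$ indices. For at least $n/8$ of them, $k+1$ is good at horizon $n$. Thus

$$c/\delta\le\frac{n}{32l}\le B_n\le C\sqrt n\,\delta,$$

and $\delta\ge cn^{-1/4}$. ∎

## Appendix E. A normal approximation inequality

**Proposition 3.** *Let $n\ge3$ and $p=2(d+3)$. Let $F\in\mathbb R^d$ be a function of at most $n$ independent variables, with $\mathbb EF=0$ and $\operatorname{Cov}F=I$. Suppose that, for some $\Lambda\ge1$ and every $j$,*

$$\|D_jF\|_p+\sum_{i\ne j}\|D_iD_jF\|_p\le\Lambda/\sqrt n.$$

*Then $\mathsf d_C(F,\mathsf N)\le C\Lambda^3n^{-1/2}\log n$, where $C$ depends only on $d$.*

*Proof.* Write $\kappa=\mathsf d_C(F,\mathsf N)$, and fix $\epsilon$ with $\Lambda/\sqrt n\le\epsilon\le1/2$. Let $\varphi$ and $\varphi_\epsilon$ be the densities of $\mathsf N$ and $\epsilon\mathsf N$. For a convex set $B$, put $f_B(x)=\mathbb P(x+\sqrt2\epsilon\mathsf N\in B)$.

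*Step 1: smoothing.* We claim that

$$\kappa\le2\sup_B|\mathbb Ef_B(F)-\mathbb Ef_B(\mathsf N)|+C\epsilon. \tag{25}$$

Choose $r$ with $\mathbb P(\sqrt2\epsilon\|\mathsf N\|\le r)=3/4$, so that $r\le C\epsilon$. Consider a convex set with discrepancy $\kappa'=\mathbb P(F\in B)-\mathbb P(\mathsf N\in B)$. Take its outer $r$-parallel set if $\kappa'>0$, and its inner $r$-parallel set otherwise.

The $2r$-neighbourhood of the boundary of a convex set has Gaussian measure at most $Cr$ [22]. So every shift of the parallel set by at most $r$ has discrepancy at least $|\kappa'|-C\epsilon$ in the same direction. Every other shift has discrepancy at most $\kappa$ in absolute value. The supremum in (25) is therefore at least $\frac34(|\kappa'|-C\epsilon)-\frac14\kappa$. Letting $|\kappa'|\to\kappa$ proves (25).

*Step 2: the Stein equation.* The function

$$\psi(x)=-\int_0^1\big\{\mathbb Ef_B(ux+\sqrt{1-u^2}\,\mathsf N)-\mathbb Ef_B(\mathsf N)\big\}\frac{du}u$$

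solves $\operatorname{tr}\nabla^2\psi(x)-x\cdot\nabla\psi(x)=f_B(x)-\mathbb Ef_B(\mathsf N)$. Put $\sigma_u^2=1-u^2+(2-u^2)\epsilon^2$ and $f_u(x)=\mathbb P(ux+\sigma_u\mathsf N\in B)$. Then

$$\nabla^2\psi=H*\varphi_\epsilon,\qquad H=-\int_0^1\nabla^2f_u\,\frac{du}u,\qquad\|H\|_\infty\le C\int_0^1\frac{u\,du}{\sigma_u^2}\le C\log n.$$

A third derivative of $f_u$ equals $(u/\sigma_u)^3\int\mathbf 1_B(ux+\sigma_uz)\mathrm{He}(z)\varphi(z)\,dz$, where $\mathrm{He}$ is a Hermite polynomial. For fixed $z$, the indicator is that of a convex set in $x$. Hence, uniformly in $y$,

$$\|\mathbb E\nabla^3f_u(F+y)-\mathbb E\nabla^3f_u(\mathsf N+y)\|\le C\kappa u^3/\sigma_u^3.$$

Since $u^2+\sigma_u^2\ge1$, we also have $\|\mathbb E\nabla^3f_u(\mathsf N+y)\|\le Cu^3$. Integrating over $u$ shows that

$$\bar H(y):=\mathbb E\nabla^2\psi(F+y)\quad\text{is Lipschitz with constant }C(1+\kappa/\epsilon). \tag{26}$$

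*Step 3: a random kernel.* Write $D_i=D_iF$ and $d_i=\mathbb E[D_i\mid U_0,\dots,U_i]$. Then $F=\sum_id_i$. The variable $F^i$ does not involve $U_i$, and $d_i$ integrates to zero over $U_i$. Hence $\mathbb E[d_i\cdot\nabla\psi(F^i)]=0$ and $\sum_i\mathbb E[d_iD_i^\top]=I$. With $\langle\cdot,\cdot\rangle$ denoting the Frobenius product,

$$\mathbb E[F\cdot\nabla\psi(F)]=\sum_i\int_0^1\mathbb E\langle d_iD_i^\top,\nabla^2\psi(F-tD_i)\rangle\,dt=\mathbb E\int\langle K(z),H(F-\epsilon z)\rangle\,dz,$$

where

$$K=\sum_i\Theta(d_i,D_i),\qquad\Theta(x,y)(z)=xy^\top\int_0^1\varphi(z-ty/\epsilon)\,dt.$$

Replacing $K$ by $\mathbb EK$ changes this expression by at most $C\log n\;\mathbb E\|K-\mathbb EK\|_{L^1}$. After the replacement it equals

$$\sum_i\int_0^1\mathbb E\langle d_iD_i^\top,\bar H(-tD_i)\rangle\,dt.$$

By (26), this differs from $\operatorname{tr}\bar H(0)$ by at most $C(1+\kappa/\epsilon)\sum_i\mathbb E[\|d_i\|\|D_i\|^2]$. We conclude that

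$$|\mathbb Ef_B(F)-\mathbb Ef_B(\mathsf N)|\le C(1+\kappa/\epsilon)\frac{\Lambda^3}{\sqrt n}+C\log n\;\mathbb E\|K-\mathbb EK\|_{L^1}. \tag{27}$$

*Step 4: concentration of the kernel.* Let $\mathcal H$ be the Hilbert space of matrix-valued functions in $L^2((1+\|z\|)^{2d}dz)$. By the Cauchy–Schwarz inequality, $\|\cdot\|_{L^1}\le C\|\cdot\|_{\mathcal H}$. The translates by $y$ of $\varphi$ and $\nabla\varphi$ have weighted norm at most $C(1+\|y\|)^d$. So, if $x,y,x',y'$ all have norm at most $b$,

$$\|\Theta(x,y)-\Theta(x',y')\|_{\mathcal H}\le Cb(1+b/\epsilon)^{d+1}(\|x-x'\|+\|y-y'\|). \tag{28}$$

The kernel $K$ is a function of the independent pairs $(U_j,U_j')$. Let $K^{(j)}$ be its value after the $j$th pair is resampled.

For $i\ne j$, the change in $D_i$ has the law of $D_iD_jF$. The change in $d_i$ is zero if $j>i$, and is a conditional expectation of the change in $D_i$ if $j<i$. For $i=j$, both changes have $L^p$ norm at most $2\Lambda/\sqrt n$.

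Apply Hölder's inequality to the $d+3=p/2$ factors in (28), and sum over $i$. Since $\epsilon\ge\Lambda/\sqrt n$,

$$\big(\mathbb E\|K-K^{(j)}\|_{\mathcal H}^2\big)^{1/2}\le C\Lambda^2/n.$$

The Efron–Stein inequality, applied in an orthonormal basis of $\mathcal H$, now gives $\mathbb E\|K-\mathbb EK\|_{\mathcal H}^2\le C\Lambda^4/n$.

*Step 5: conclusion.* Combining this bound with (25) and (27), we obtain, for some $C_2\ge1$,

$$\kappa\le C_2\Big\{\epsilon+\frac{\Lambda^3\log n}{\sqrt n}+\frac{\Lambda^3}{\epsilon\sqrt n}\,\kappa\Big\}.$$

Take $\epsilon=2C_2\Lambda^3/\sqrt n$. If this exceeds $1/2$, the claim follows from $\kappa\le1$. Otherwise the last term contributes $\kappa/2$, and rearranging completes the proof. ∎
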